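\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\oPhi}{\overline\Phi}
\newcommand{\oF}{\overline F}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Sharp Lorden Inequality for Dependent Inter-renewal Times under a One-Sided Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study counting processes with positive inter-renewal times that need be neither independent nor identically distributed. Suppose that, given its starting epoch, each inter-renewal time has mean residual life at most that of a fixed positive integrable variable $\zeta$. We prove that the forward recurrence time $W_t$ is then dominated in increasing convex order by the size-biased version of $\zeta$. In particular, $\E W_t^{\ell}\le \E\zeta^{\ell+1}/\E\zeta$ for all $t\ge0$ and $\ell\ge1$, and the constant $1$ is optimal. Under the stronger hazard-rate comparison, the same holds for the age, and the tails of both recurrence times are at most $\kappa=1.298\ldots$ times the size-biased tail; $\kappa$ is optimal as well. The quasi-renewal processes of Kalimulina and Zverkina satisfy the hazard-rate comparison. They therefore obey Lorden's inequality with its classical constant, with no upper intensity bound and no renewal-measure domination condition (RD). We also show that the bounds of those authors remain true without (RD).
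\end{abstract}

\section{Introduction}

Explicit convergence rates for queueing and reliability models are often obtained by coupling, and the coupling needs a bound on the time to the next renewal that is uniform in the present time. For i.i.d.\ inter-renewal times this is Lorden's inequality \cite{Lorden1970}. In many models, however, a period with a known law may be cut short by other parts of the system, and the observed periods are then dependent and heterogeneous. Kalimulina and Zverkina \cite{KZ} describe this by $\xi_i=\min\{\zeta_i,\theta_i\}$, with i.i.d.\ $\zeta_i$ and an independent family $\{\theta_i\}$ of arbitrary internal dependence. Their Lorden-type bound requires an upper bound on the intensities and a domination condition (RD) on the renewal measure. They leave the search for verifiable sufficient conditions for (RD) open. In their i.i.d.\ benchmarks the bound is $3/2$ times Lorden's.

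We show that neither hypothesis is needed and that the factor $3/2$ can be removed. Our main result, Theorem~\ref{thm:main}, compares each inter-renewal time, given its starting epoch, with a single positive integrable variable $\zeta$. Under the mean-residual-life comparison \eqref{cond:M}, the forward recurrence time satisfies
\[
\sup_{t\ge0}\E g(W_t)\le\frac{\E[\zeta g(\zeta)]}{\E\zeta}
\]
for every nonnegative nondecreasing convex $g$. Under the stronger hazard-rate comparison \eqref{cond:H}, which always holds in the model of \cite{KZ}, the theorem also gives this inequality for the age, a sharp tail bound for both recurrence times, and the estimates of \cite{KZ} without (RD). The proof uses one property of the process: the inter-renewal intervals do not overlap. This gives linear constraints on a weighted renewal measure, and a busy-period decomposition of that measure selects the constraints from which the sharp constant follows.

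The examples show that the constants are optimal within the class of \cite{KZ}, and that (RD) can fail in that class for every comparison law. They also show that shortening the periods can increase $\sup_t\E W_t$, so the i.i.d.\ process generated by $\zeta$ is not in general the worst case.

Section~\ref{sec:classical} reviews earlier bounds. Section~\ref{sec:framework} introduces the assumptions and reduces the problem to one about deterministic measures. Section~\ref{sec:main} contains the main theorem and its use in coupling. The examples are in Section~\ref{sec:examples}, and Appendix~\ref{app:table} gives a comparative table.

\section{Classical Lorden's Inequality and Its Extensions}\label{sec:classical}

\subsection{Recurrence Times and the Classical Inequality}

\begin{definition}[Renewal-type process]
Let $\xi_1,\xi_2,\ldots$ be positive finite random variables on one probability space. Put $S_0:=0$ and $S_n:=\xi_1+\dots+\xi_n$, and assume that $S_n\to\infty$ almost surely. We call $N_t:=\sup\{n\ge0:S_n\le t\}$ a \emph{renewal-type process}. Its \emph{forward recurrence time} and its \emph{age} are
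\[
W_t:=S_{N_t+1}-t,\qquad B_t:=t-S_{N_t},\qquad t\ge0.
\]
\end{definition}

We write $y_+:=\max\{y,0\}$ and $\E[X;A]:=\E[X\mathbf 1_A]$. For the distribution function $G$ of a positive variable $\eta$, let $U_G:=\sum_{n\ge0}G^{*n}$ be the renewal measure. If $\E\eta^2<\infty$, set
\[
m_G:=\E\eta,\qquad L_G:=\frac{\E\eta^2}{(\E\eta)^2}.
\]

\begin{theorem}[Lorden \cite{Lorden1970}]\label{thm:lorden}
If the $\xi_i$ are i.i.d.\ copies of a positive variable $\eta$ with distribution function $G$ and $\E\eta^2<\infty$, then $\E W_t\le\E\eta^2/\E\eta$ for all $t\ge0$. Equivalently, by Wald's identity,
\begin{equation}\label{eq:lorden}
U_G([0,t])\le L_G+\frac{t}{m_G},\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{remark}[Related work]
Another proof is due to Carlsson and Nerman \cite{CN}. Moments and tails in the i.i.d.\ case are treated by Lorden \cite{Lorden1970} and by Chang \cite{Chang1994}, who also formulates conjectures on sharp moment inequalities. The standard bound is
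\[
\E W_t^\ell\le\frac{\ell+2}{\ell+1}\,\frac{\E\eta^{\ell+1}}{\E\eta},\qquad \ell>0.
\]
Kalimulina and Kelbert \cite{KK} replace the factor $(\ell+2)/(\ell+1)$ by $1$, for integer $\ell$ and random walks from a standard exponential family, when the level is large or the drift is small. Independent summands with differing laws are considered in \cite{Spouge2007}, and random environments in \cite{Svensson02}.
\end{remark}

\subsection{The Bound under Renewal-Measure Domination}

A \emph{quasi-renewal process} is a renewal-type process satisfying Assumptions 1--5 of \cite{KZ}. Assumption~1 states, for positive variables whose laws have no singular continuous part, that
\begin{equation}\label{eq:min}
\xi_i=\min\{\zeta_i,\theta_i\},\qquad
\{\zeta_i\}\text{ i.i.d.\ and independent of the family }\{\theta_i\}.
\end{equation}
Let $\zeta$ be a copy of $\zeta_1$, with distribution function $\Phi$ and tail $\oPhi:=1-\Phi$. Assumption~2 bounds the intensity measures $d(-\log\Pp\{\xi_i>s\})$ by one measure $Q$. The variable $\eta$ with distribution function $G(x)=1-e^{-Q((0,x])}$ is taken to be positive and satisfies $\eta\le_{\rm st}\xi_i\le_{\rm st}\zeta$. Assumptions 3 and 4 say that $\zeta$ is finite and has an almost everywhere positive density component on some half-line. Assumption~5 says that $\E\zeta^k<\infty$ for some $k\ge2$. The further condition is
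\begin{equation}\tag{RD}\label{cond:RD}
\sum_{n\ge0}\Pp\{S_n\in A\}\le U_G(A)\qquad\text{for all Borel }A\subseteq[0,\infty).
\end{equation}

\begin{theorem}[Kalimulina and Zverkina {\cite[Theorem 14]{KZ}}]\label{thm:KZ}
For a quasi-renewal process satisfying \eqref{cond:RD}, all $t,x\ge0$ and $0<\ell\le k-1$,
\begin{align}
\Pp\{W_t>x\}&\le L_G\,\oPhi(x)+\frac1{m_G}\int_x^\infty\oPhi(u)\,du,\label{eq:KZtail}\\
\E W_t^\ell&\le L_G\,\E\zeta^\ell+\frac{\E\zeta^{\ell+1}}{(\ell+1)m_G}.\label{eq:KZmom}
\end{align}
\end{theorem}

As in \cite{KZ}, $C_{\rm GL}$ denotes the right-hand side of \eqref{eq:KZmom} for $\ell=1$. An earlier preprint \cite{KZ19} states a first-moment bound without \eqref{cond:RD} and with $L_G$ replaced by $1$; Remark~\ref{rem:2019} shows that this stronger form can fail. Theorem~\ref{thm:KZ} is not used in our proofs.

\section{Covering framework for renewal-type processes}\label{sec:framework}

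From now on $\zeta$ is any positive random variable with $m:=\E\zeta<\infty$ and distribution function $\Phi$. No regularity of $\Phi$ is assumed. For $u\ge0$ put
\[
I(u):=\E(\zeta-u)_+=\int_u^\infty\oPhi(v)\,dv,
\qquad
\omega:=\sup\{u:\oPhi(u)>0\}\in(0,\infty].
\]
Both $I$ and $\oPhi$ are positive exactly on $[0,\omega)$. The mean residual life of $\zeta$ is $e_\zeta(u):=I(u)/\oPhi(u)$ for $u<\omega$, and $e_\zeta(u):=0$ otherwise.

\subsection{Assumptions on the inter-renewal laws}

For $n\ge0$ fix a regular conditional law of $\xi_{n+1}$ given $S_n$, and write
\[
\oF_n(s,u):=\Pp\{\xi_{n+1}>u\mid S_n=s\},
\qquad
I_n(s,u):=\int_u^\infty\oF_n(s,v)\,dv.
\]
Each of the following two conditions is required for every $n\ge0$ and for almost every $s$ with respect to the law of $S_n$.

\medskip\noindent\textbf{Condition (M).} The conditional mean residual life is at most that of $\zeta$:
\begin{equation}\tag{M}\label{cond:M}
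I_n(s,u)\le e_\zeta(u)\,\oF_n(s,u),\qquad u\ge0.
\end{equation}

\noindent\textbf{Condition (H).} The conditional hazard is at least that of $\zeta$:
\begin{equation}\tag{H}\label{cond:H}
\oF_n(s,v)\,\oPhi(u)\le\oF_n(s,u)\,\oPhi(v),\qquad 0\le u\le v.
\end{equation}

These are the usual mean-residual-life and hazard-rate orders; see \cite{SS}. Both are linear in the conditional law, so it suffices to check them given any $\sigma$-field with respect to which $S_n$ is measurable, such as the whole past.

\begin{lemma}[Relations between the assumptions]\label{lem:relations}
\leavevmode
\begin{enumerate}
\item Suppose that, for each $n\ge0$, $\xi_{n+1}=\min\{\zeta_{n+1},\theta_{n+1}\}$, where $\theta_{n+1}\in(0,\infty]$, and $\zeta_{n+1}$ has law $\Phi$ and is independent of the pair $(S_n,\theta_{n+1})$. Then \eqref{cond:H} holds. In particular, \eqref{eq:min} implies \eqref{cond:H}.
\item Condition \eqref{cond:H} implies \eqref{cond:M}.
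\item Under \eqref{cond:M} there are jointly measurable functions $\psi_n(s,u)\ge0$ such that, for almost every $s$, $\psi_n(s,\cdot)$ is nonincreasing and
\begin{equation}\label{eq:psi}
\psi_n(s,u)\,\oPhi(u)\le\oF_n(s,u),\qquad I_n(s,u)\le\psi_n(s,u)\,I(u),\qquad u\ge0.
\end{equation}
Under \eqref{cond:H} they can be chosen so that the first inequality is an equality.
\end{enumerate}
\end{lemma}

\begin{proof}
In the setting of (1), $\oF_n(s,u)=\oPhi(u)\,\Pp\{\theta_{n+1}>u\mid S_n=s\}$, which gives \eqref{cond:H}.

For the rest, fix $n$ and $s$, omit $s$ from the notation, and set $\psi_n:=0$ on $[\omega,\infty)$.

Assume \eqref{cond:H}. Taking $u=0$ shows that $\oF_n\le\oPhi$. Let $\psi_n:=\oF_n/\oPhi$ on $[0,\omega)$. Then $\psi_n$ is nonincreasing, $\oF_n=\psi_n\oPhi$ everywhere, and
\[
I_n(u)=\int_u^\infty\psi_n(v)\oPhi(v)\,dv\le\psi_n(u)I(u)=e_\zeta(u)\oF_n(u).
\]
This proves (2) and the last assertion of (3).

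Assume only \eqref{cond:M}. Then $I_n(0)\le m$, and $I_n=0$ on $[\omega,\infty)$. Let $\psi_n:=I_n/I$ on $[0,\omega)$, so that $I_n=\psi_nI$ everywhere. On $[0,\omega)$, Condition \eqref{cond:M} reads $I_n\oPhi\le I\oF_n$, which is the first inequality in \eqref{eq:psi}. On the same interval $\psi_n$ is locally Lipschitz, with derivative $(I_n\oPhi-I\oF_n)/I^2\le0$ almost everywhere. Hence it is nonincreasing.
\end{proof}

Unlike \eqref{eq:min}, part (1) allows $\theta_{n+1}$ to depend on $\zeta_1,\dots,\zeta_n$. Thus periods may be interrupted by a feedback rule.

\subsection{Admissible measures}

The ordinary renewal measure of the process may be infinite on bounded sets; see Proposition~\ref{prop:examples}. We therefore weight each epoch $S_n\le t$ by $\psi_n(S_n,t-S_n)$. In the model \eqref{eq:min}, and for $t-S_n<\omega$, this is the conditional probability that $\theta_{n+1}$ exceeds $t-S_n$.

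\begin{definition}[Admissible measure]
A finite Borel measure $w$ on $[0,\infty)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\E\,w([s,s+\zeta))=\int_{[s,\infty)}\oPhi(r-s)\,w(dr)\le m,\qquad s\ge0.
\end{equation}
\end{definition}

The equality in \eqref{eq:adm} is Tonelli's theorem. Since $\oPhi$ is nonincreasing, the inequality for $s=0$ implies it for all $s<0$. It replaces the classical last-renewal identity $U_\Phi*\oPhi=1$.

\begin{proposition}[Reduction to an admissible measure]\label{prop:reduction}
Fix $t\ge0$. Under \eqref{cond:M} there is an admissible measure $w$ such that, for all $x\ge0$,
\begin{equation}\label{eq:redW}
m\,\E(W_t-x)_+\le\int I(r+x)\,w(dr).
\end{equation}
Under \eqref{cond:H} it can be chosen so that, in addition,
\begin{align}
m\,\Pp\{W_t>x\}&\le\int\oPhi(r+x)\,w(dr),\label{eq:redT}\\
m\,\E(B_t-x)_+&=\int(r-x)_+\,\oPhi(r)\,w(dr).\label{eq:redB}
\end{align}
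\end{proposition}

\begin{proof}
With $\psi_n$ from Lemma~\ref{lem:relations}, define a measure carried by $[0,t]$ by
\[
w(A):=m\sum_{n\ge0}\E\bigl[\psi_n(S_n,t-S_n);\ S_n\le t,\ t-S_n\in A\bigr].
\]
Let $0\le s\le t$. By the monotonicity of $\psi_n$ and the first inequality in \eqref{eq:psi},
\begin{align*}
\frac1m\int_{[s,\infty)}\oPhi(r-s)\,w(dr)
&=\sum_{n\ge0}\E\bigl[\psi_n(S_n,t-S_n)\,\oPhi(t-s-S_n);\ S_n\le t-s\bigr]\\
&\le\sum_{n\ge0}\E\bigl[\oF_n(S_n,t-s-S_n);\ S_n\le t-s\bigr]\\
&=\sum_{n\ge0}\Pp\{S_n\le t-s<S_{n+1}\}=1.
\end{align*}
For $s>t$ the integral vanishes, so \eqref{eq:adm} holds. Choose $\delta>0$ with $\oPhi(\delta)>0$. Then \eqref{eq:adm} gives $w([s,s+\delta])\le m/\oPhi(\delta)$ for all $s\ge0$, so $w$ is finite.

If $S_n\le t$ and $S_{n+1}>t+x$, then $N_t=n$. Conditioning the $n$th term on $S_n$ therefore gives
\begin{align*}
\E(W_t-x)_+&=\sum_{n\ge0}\E\bigl[I_n(S_n,t-S_n+x);\ S_n\le t\bigr],\\
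\Pp\{W_t>x\}&=\sum_{n\ge0}\E\bigl[\oF_n(S_n,t-S_n+x);\ S_n\le t\bigr],\\
\E(B_t-x)_+&=\sum_{n\ge0}\E\bigl[(t-S_n-x)_+\,\oF_n(S_n,t-S_n);\ S_n\le t\bigr].
\end{align*}
Now \eqref{eq:redW} follows from $I_n(s,r+x)\le\psi_n(s,r)I(r+x)$. Under \eqref{cond:H}, the other two relations follow from $\oF_n(s,r+x)\le\psi_n(s,r)\oPhi(r+x)$, which is an equality for $x=0$.
\end{proof}

\subsection{Busy-period decomposition}

Regard $w$ as work arriving at a server of unit speed. The next lemma describes the busy periods. It is a form of F.~Riesz's rising sun lemma, and we include a proof because atoms matter here.

\begin{lemma}[Busy periods]\label{lem:busy}
Let $w$ be a finite measure on $[0,\infty)$. There are at most countably many disjoint intervals $[\sigma_j,\tau_j)\subset[0,\infty)$, of finite total length, such that:
\begin{enumerate}
\item $w([\sigma_j,\sigma_j+z))\ge z$ for $0\le z\le\tau_j-\sigma_j$;
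\item $w([0,u))\le u$ for every $u\ge0$ outside $\bigcup_j(\sigma_j,\tau_j)$, and in particular for $u=\sigma_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $D(u):=w([0,u))-u$ is lower semicontinuous, $D(0)=0$, and $D(u)\to-\infty$. Hence $\underline D(u):=\min_{[0,u]}D$ is attained. Since $D(v)\ge D(u)-(v-u)$ for $v\ge u$, the nonincreasing function $\underline D$ is $1$-Lipschitz. Thus $O:=\{D>\underline D\}$ is an open subset of $(0,\infty)$. Let $(\sigma_j,\tau_j)$ be its components. Outside $O$ we have $D=\underline D\le0$, which is (2).

Let $u\in(\sigma_j,\tau_j)$. A minimiser of $D$ on $[0,u]$ lies outside $O$, hence in $[0,\sigma_j]$. So $\underline D(u)=\underline D(\sigma_j)=D(\sigma_j)$. As $\underline D\to-\infty$, this forces $\tau_j<\infty$. By continuity of $\underline D$, and since $\tau_j\notin O$, we obtain $D\ge D(\sigma_j)$ on $[\sigma_j,\tau_j]$, with equality at $\tau_j$. This gives (1) and $w([\sigma_j,\tau_j))=\tau_j-\sigma_j$. The total length is therefore at most the mass of $w$.
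\end{proof}

\section{Generalised Lorden inequality and coupling consequences}\label{sec:main}

Let $\zeta^*$ be the size-biased version of $\zeta$, so that $\E g(\zeta^*)=\E[\zeta g(\zeta)]/m$ for $g\ge0$. For $x\ge0$ put
\[
q(x):=\Pp\{\zeta^*>x\}=\frac{\E[\zeta;\zeta>x]}{m},
\qquad
\rho(x):=\frac{q(x)}{1-q(x)}=\frac{\E[\zeta;\zeta>x]}{\E[\zeta;\zeta\le x]}\in[0,\infty],
\]
and define
\[
\kappa:=\sup_{a>0}\Bigl(1+\frac1a\Bigr)\bigl(1-e^{-a}\bigr)=1.298\ldots
\]
The supremum is attained at the positive root $a=1.793\ldots$ of $e^a=1+a+a^2$.

\subsection{Estimates for admissible measures}

The first lemma is the central step. For each length $y$ it applies \eqref{eq:adm} at one point only, the start of the first busy period longer than $y$.

\begin{lemma}[Busy-period estimate]\label{lem:key}
If $w$ is admissible, then for every $x\ge0$,
\[
\int I(r+x)\,w(dr)\le\E[\zeta(\zeta-x)_+].
\]
\end{lemma}

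\begin{proof}
Take the intervals of Lemma~\ref{lem:busy}. For $y,z>0$ define
\[
c_j(z):=w\bigl([\sigma_j,\tau_j)\cap[0,z)\bigr),
\qquad
R(y,z):=\sum_j\bigl(c_j(z)-y\bigr)_+.
\]
The proof of that lemma gave $w([\sigma_j,\tau_j))=\tau_j-\sigma_j$, so $c_j(z)\le\tau_j-\sigma_j$.

\medskip\noindent\emph{Step 1.} We show that
\begin{equation}\label{eq:step1}
\E[\,y+R(y,\zeta);\ \zeta>y\,]\le\E[\zeta;\ \zeta>y],\qquad y>0.
\end{equation}
If no interval is longer than $y$, then $R(y,\cdot)=0$ and \eqref{eq:step1} is clear. Otherwise only finitely many intervals are longer than $y$. Let $\sigma$ be the left endpoint of the leftmost one. By Lemma~\ref{lem:busy}(1),
\begin{equation}\label{eq:short}
w([\sigma,\sigma+z))\ge z,\qquad 0<z\le y.
\end{equation}
We claim that
\begin{equation}\label{eq:long}
w([\sigma,\sigma+z))\ge y+R(y,z),\qquad z>y.
\end{equation}
Let $K:=\{j:c_j(z)>y\}$. If $K$ is empty, then $R(y,z)=0$, and \eqref{eq:long} follows from \eqref{eq:short} at the point $y$. Suppose $K$ is nonempty. Each interval with index $j\in K$ is longer than $y$, so $\sigma_j\ge\sigma$. The disjoint sets $[\sigma_j,\tau_j)\cap[0,z)$, $j\in K$, therefore lie in $[\sigma,\sigma+z)$, and
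\[
w([\sigma,\sigma+z))\ge\sum_{j\in K}c_j(z)=|K|\,y+R(y,z)\ge y+R(y,z).
\]
This proves \eqref{eq:long}. Combining \eqref{eq:adm} at $s=\sigma$ with \eqref{eq:short} and \eqref{eq:long}, we get
\[
\E\zeta\ge\E\,w([\sigma,\sigma+\zeta))\ge\E[\zeta;\ \zeta\le y]+\E[\,y+R(y,\zeta);\ \zeta>y\,],
\]
which is \eqref{eq:step1}.

\medskip\noindent\emph{Step 2.} We show that
\begin{equation}\label{eq:step2}
\int(z-x-r)_+\,w(dr)\le\int_x^z\bigl(y+R(y,z)\bigr)\,dy,\qquad z>x.
\end{equation}
By Tonelli's theorem, the left-hand side equals $\int_0^{z-x}w([0,u))\,du$. Let $0\le u\le z-x$. If $u$ lies in no $(\sigma_j,\tau_j)$, then $w([0,u))\le u$ by Lemma~\ref{lem:busy}(2). If $u\in(\sigma_j,\tau_j)$, then, since $u\le z$,
\[
w([0,u))=w([0,\sigma_j))+w([\sigma_j,u))\le\sigma_j+c_j(z).
\]
In both cases,
\[
w([0,u))\le(x+u)+\sum_j\mathbf 1_{\{u>\sigma_j\}}\bigl(c_j(z)-(x+u-\sigma_j)\bigr)_+.
\]
Integrate over $u\in[0,z-x]$. The first term gives $\int_x^z y\,dy$. In the $j$th summand substitute $y=x+u-\sigma_j$, which ranges over a subset of $(x,z]$. That summand contributes at most $\int_x^z(c_j(z)-y)_+\,dy$, and \eqref{eq:step2} follows.

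\medskip\noindent\emph{Step 3.} Put $z=\zeta$ in \eqref{eq:step2} on $\{\zeta>x\}$. By Tonelli's theorem and \eqref{eq:step1},
\begin{align*}
\int I(r+x)\,w(dr)=\E\int(\zeta-x-r)_+\,w(dr)
&\le\int_x^\infty\E[\,y+R(y,\zeta);\ \zeta>y\,]\,dy\\
&\le\int_x^\infty\E[\zeta;\ \zeta>y]\,dy=\E[\zeta(\zeta-x)_+].\qedhere
\end{align*}
\end{proof}

The remaining estimates use the familiar method of supersolutions of the renewal equation, in the following form.

\begin{lemma}[Test functions]\label{lem:test}
Let $w$ be admissible. Let $V:\mathbb R\to[0,\infty)$ be bounded, nondecreasing and right-continuous, with $V(-\infty)=0$. If a measurable $h\ge0$ satisfies $h(r)\le\E[V(r)-V(r-\zeta)]$ for all $r\ge0$, then
\[
\int h\,dw\le m\,V(\infty).
\]
\end{lemma}

\begin{proof}
We have $\E[V(r)-V(r-\zeta)]=\int_{(-\infty,r]}\oPhi(r-s)\,dV(s)$. Integrate against $w(dr)$, exchange the integrals, and use \eqref{eq:adm}, which holds for all real $s$.
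\end{proof}

\begin{lemma}[Three test-function estimates]\label{lem:three}
If $w$ is admissible, then for all $x,b\ge0$,
\begin{align}
\int(r-x)_+\,\oPhi(r)\,w(dr)&\le\E[\zeta(\zeta-x)_+],\label{eq:wB}\\
\int\oPhi(r+x)\,w(dr)&\le m\bigl(1-e^{-\rho(x)}\bigr),\label{eq:wT}\\
w([0,b])&\le m\,U_\Phi([0,b]).\label{eq:wU}
\end{align}
\end{lemma}

\begin{proof}
In each case we apply Lemma~\ref{lem:test}.

For \eqref{eq:wB}, take $V(r):=\int_x^r q(s)\,ds$ for $r>x$ and $V(r):=0$ otherwise. Then $mV(\infty)=\E[\zeta(\zeta-x)_+]$, which we may assume finite. Let $r>x$. Since $q$ is nonincreasing,
\[
\E[V(r)-V(r-\zeta)]\ge q(r)\,\E\min\{\zeta,r-x\}\ge\frac{r-x}{r}\,q(r)\,\E\min\{\zeta,r\}.
\]
Moreover, $\E\min\{\zeta,r\}=m(1-q(r))+r\oPhi(r)$ and $mq(r)\ge r\oPhi(r)$. Hence
\[
q(r)\,\E\min\{\zeta,r\}\ge r\oPhi(r)\bigl(1-q(r)\bigr)+r\oPhi(r)\,q(r)=r\oPhi(r).
\]
So Lemma~\ref{lem:test} applies with $h(r)=(r-x)_+\oPhi(r)$.

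For \eqref{eq:wT}, let $d:=\E[\zeta;\zeta\le x]$. If $d=0$, then $\rho(x)=\infty$ and the claim follows from \eqref{eq:adm} at $s=0$. Otherwise define
\[
\Lambda(v):=\frac1d\,\E\bigl[\min\{\zeta,v_+\};\ \zeta>x\bigr],
\qquad
V(r):=1-e^{-\Lambda(r+x)},
\]
so that $V(\infty)=1-e^{-\rho(x)}$. Fix $r\ge0$ and put $v:=r+x$. For $0<z\le x$, keeping only the event $\{\zeta>v\}$ gives $\Lambda(v)-\Lambda(v-z)\ge z\oPhi(v)/d$. Therefore
\[
V(r)-V(r-z)=e^{-\Lambda(v)}\bigl(e^{\Lambda(v)-\Lambda(v-z)}-1\bigr)\ge e^{-\Lambda(v)}\,\frac{z\,\oPhi(v)}{d}.
\]
For $z>v$ the same difference equals $1-e^{-\Lambda(v)}$, and for $x<z\le v$ it is nonnegative. Thus
\[
\E[V(r)-V(r-\zeta)]\ge e^{-\Lambda(v)}\oPhi(v)+\bigl(1-e^{-\Lambda(v)}\bigr)\oPhi(v)=\oPhi(r+x).
\]

For \eqref{eq:wU}, take $V(r):=U_\Phi([0,\min\{r,b\}])$ for $r\ge0$ and $V(r):=0$ for $r<0$. The renewal equation gives $\E[V(r)-V(r-\zeta)]=1$ for $0\le r\le b$, so we may take $h=\mathbf 1_{[0,b]}$.
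\end{proof}

\subsection{The main theorem}

\begin{theorem}[Sharp Lorden inequality under a one-sided comparison]\label{thm:main}
Consider a renewal-type process and a positive variable $\zeta$ with $\E\zeta<\infty$. Let $t\ge0$.
\begin{enumerate}
\item Under \eqref{cond:M}, for every nondecreasing convex $g:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:icx}
\E g(W_t)\le\frac{\E[\zeta g(\zeta)]}{\E\zeta}.
\end{equation}
In particular,
\begin{equation}\label{eq:mom}
\E W_t^\ell\le\frac{\E\zeta^{\ell+1}}{\E\zeta},\qquad\ell\ge1.
\end{equation}
\item Under \eqref{cond:H}, inequalities \eqref{eq:icx} and \eqref{eq:mom} hold for both $W_t$ and $B_t$.
\item Under \eqref{cond:H}, for every $x\ge0$,
\begin{equation}\label{eq:tail}
\max\bigl\{\Pp\{W_t>x\},\,\Pp\{B_t>x\}\bigr\}\le1-e^{-\rho(x)}\le\kappa\,\frac{\E[\zeta;\zeta>x]}{\E\zeta}.
\end{equation}
Consequently,
\begin{equation}\label{eq:small}
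\max\bigl\{\E W_t^\ell,\,\E B_t^\ell\bigr\}\le\kappa\,\frac{\E\zeta^{\ell+1}}{\E\zeta},\qquad0<\ell<1.
\end{equation}
\item Under \eqref{cond:H}, let $\eta\le_{\rm st}\zeta$ be any positive variable with $\E\eta^2<\infty$ and distribution function $G$. Then \eqref{eq:KZtail} and \eqref{eq:KZmom} hold for both $W_t$ and $B_t$, for all $x\ge0$ and $\ell>0$.
\end{enumerate}
The right-hand sides are allowed to be infinite.
\end{theorem}

\begin{proof}
Let $w$ be the measure of Proposition~\ref{prop:reduction}.

By \eqref{eq:redW} and Lemma~\ref{lem:key}, $\E(W_t-x)_+\le\E(\zeta^*-x)_+$ for all $x\ge0$. Every nondecreasing convex $g$ on $[0,\infty)$ can be written as
\[
g(y)=g(0)+\int_{[0,\infty)}(y-x)_+\,\nu(dx)
\]
with a nonnegative measure $\nu$. Integration against $\nu$ proves (1).

Under \eqref{cond:H}, part (1) applies by Lemma~\ref{lem:relations}. Also, \eqref{eq:redB} and \eqref{eq:wB} give $\E(B_t-x)_+\le\E(\zeta^*-x)_+$, and the same integration proves (2).

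If $x>t$, then $\Pp\{B_t>x\}=0$. If $x\le t$ and $B_t>x$, then $(t-x,t]$ contains no epoch, so $W_{t-x}>x$. Hence
\begin{equation}\label{eq:BW}
\Pp\{B_t>x\}\le\sup_{s\ge0}\Pp\{W_s>x\}.
\end{equation}
The first inequality in \eqref{eq:tail} follows from \eqref{eq:redT}, \eqref{eq:wT} and \eqref{eq:BW}. The second follows from $q=\rho/(1+\rho)$ and the definition of $\kappa$; the cases $\rho\in\{0,\infty\}$ are trivial. Integrating \eqref{eq:tail} against $\ell x^{\ell-1}dx$ gives \eqref{eq:small}. This proves (3).

Finally, $\eta\le_{\rm st}\zeta$ implies $U_\Phi([0,b])\le U_G([0,b])$ for all $b\ge0$, because both measures are built from independent summands. By \eqref{eq:redT}, \eqref{eq:wU} and \eqref{eq:lorden},
\[
\Pp\{W_t>x\}\le\frac1m\,\E\bigl[w([0,\zeta-x));\ \zeta>x\bigr]
\le\E\Bigl[L_G+\frac{\zeta-x}{m_G};\ \zeta>x\Bigr]
=L_G\oPhi(x)+\frac{I(x)}{m_G}.
\]
This is \eqref{eq:KZtail}, and \eqref{eq:BW} transfers it to $B_t$. Since $\int_0^\infty\ell x^{\ell-1}I(x)\,dx=\E\zeta^{\ell+1}/(\ell+1)$, integration gives \eqref{eq:KZmom}.
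\end{proof}

\begin{corollary}[Quasi-renewal processes]\label{cor:quasi}
Theorem~\ref{thm:KZ} holds without Condition~\eqref{cond:RD}. Moreover, every quasi-renewal process satisfies all conclusions of Theorem~\ref{thm:main}, and in particular
\[
\sup_{t\ge0}\max\{\E W_t,\,\E B_t\}\le\min\Bigl\{\frac{\E\zeta^2}{\E\zeta},\ C_{\rm GL}\Bigr\}.
\]
The bound $\E\zeta^2/\E\zeta$ holds for any renewal-type process satisfying \eqref{eq:min} with $\E\zeta<\infty$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:relations}(1) with Theorem~\ref{thm:main}.
\end{proof}

\subsection{Consequences for coupling}

The trial-coupling estimate of \cite[Corollary 15]{KZ} takes a uniform bound on $\E W_t$ as its input. Corollary~\ref{cor:quasi} provides this input for every quasi-renewal process. If $\E[\zeta e^{\beta\zeta}]<\infty$ for some $\beta>0$, then \eqref{eq:icx} bounds $\E e^{\beta W_t}$ as well.

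A coupling attempt typically also requires the age to lie in a fixed interval $[0,\Theta]$. Markov's inequality with the first-moment bound in Theorem~\ref{thm:main}(2) gives a positive probability for this only when $\Theta>\E\zeta^2/\E\zeta$. Under \eqref{cond:H}, inequality \eqref{eq:tail} gives
\[
\inf_{t\ge0}\Pp\{B_t\le\Theta\}\ge\exp\Bigl(-\frac{\E[\zeta;\zeta>\Theta]}{\E[\zeta;\zeta\le\Theta]}\Bigr).
\]
This is positive whenever $\Phi(\Theta)>0$, and it needs no second moment. A total-variation estimate still requires a stationary version and a coupling scheme for the model at hand; we do not construct these.

\section{Illustrative examples and comparison with earlier bounds}\label{sec:examples}

\subsection{Optimality of the constants}

\begin{proposition}[Sharpness]\label{prop:sharp}
The following hold already within the class of quasi-renewal processes. Parts (1) and (2) hold for $W_t$ and for $B_t$ separately.
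\begin{enumerate}
\item For no $\ell\ge1$ can the right-hand side of \eqref{eq:mom} be multiplied by a constant less than $1$.
\item In \eqref{eq:tail}, the function $\rho\mapsto1-e^{-\rho}$ cannot be replaced by a continuous function that is smaller at some point of $(0,\infty)$, and $\kappa$ cannot be decreased. No constant less than $\kappa$ works in \eqref{eq:small} for all $\ell\in(0,1)$.
\item For each $\ell\in(0,1)$, the bound $\E B_t^\ell\le\E\zeta^{\ell+1}/\E\zeta$ can fail.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Y$ be standard exponential. Take independent i.i.d.\ sequences $\{\chi_i\}$ and $\{\gamma_i\}$, where $\chi_i$ is Bernoulli with parameter $p\in(0,1)$ and $\gamma_i$ is distributed as $(1+Y)/2$. For $\varepsilon>0$ set
\begin{equation}\label{eq:family}
\zeta_i:=\chi_i+\varepsilon\gamma_i,\qquad\theta_i:=2,\qquad\xi_i:=\min\{\zeta_i,\theta_i\}.
\end{equation}
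This is a quasi-renewal process, with $Q$ the intensity measure of $\xi_1$. Let $J:=\min\{i:\chi_i=1\}$ and $T:=S_{J-1}$. Since $\xi_J>1$,
\begin{equation}\label{eq:onT}
W_t>1-t\quad\text{and}\quad B_t=t-T\qquad\text{whenever }T\le t\le1.
\end{equation}

Fix $p$ and let $\varepsilon\downarrow0$. Then $T\to0$ almost surely and $\E\zeta^{\ell+1}/\E\zeta\to1$. By \eqref{eq:onT}, $\liminf\E B_1^\ell\ge1$ and $\liminf\E W_t^\ell\ge(1-t)^\ell$ for each $t\in(0,1)$. This proves (1).

Now fix $a>0$, $x\in(0,1)$ and $\ell>0$, put $p=a\varepsilon$, and let $\varepsilon\downarrow0$. We have $\E\zeta=(1+a)\varepsilon$, while both $\E[\zeta;\zeta>x]$ and $\E\zeta^{\ell+1}$ equal $a\varepsilon+o(\varepsilon)$. Hence
\[
\rho(x)\to a,\qquad q(x)\to\frac a{1+a},\qquad\frac{\E\zeta^{\ell+1}}{\E\zeta}\to\frac a{1+a}.
\]
Outside an event of probability at most $p^{-1}\Pp\{\varepsilon\gamma_1>2\}\to0$, we have $T=\varepsilon\sum_{i<J}\gamma_i$. Since $\varepsilon J\Rightarrow Y/a$ and $\E\gamma_1=1$, the law of large numbers gives $T\Rightarrow Y/a$. By \eqref{eq:onT}, both $\Pp\{W_{1-x}>x\}$ and $\Pp\{B_1>x\}$ are at least
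\[
\Pp\{T<1-x\}\to1-e^{-a(1-x)}.
\]
Letting $x\downarrow0$ proves the assertions about \eqref{eq:tail}. It also follows that a constant valid in \eqref{eq:small} for a given $\ell$ is at least $x^\ell(1+1/a)(1-e^{-a(1-x)})$. Let $\ell\downarrow0$, then $x\downarrow0$, and maximise over $a$. This completes (2).

In the same limit $\varepsilon\downarrow0$, $\liminf\E B_1^\ell\ge\E(1-Y/a)_+^\ell$. For $\ell<1$, dominated convergence shows that this equals $1-\ell/a+o(1/a)$ as $a\to\infty$. It therefore exceeds $a/(1+a)=1-1/a+o(1/a)$ for large $a$, which proves (3).
\end{proof}

\begin{remark}[The factor $L_G$ cannot be omitted]\label{rem:2019}
In our notation, the bound on $\E W_t$ stated in \cite[Theorem 2]{KZ19} is $\E\zeta+\E\zeta^2/(2m_G)$. For \eqref{eq:family} with $p$ fixed and $\varepsilon\downarrow0$, it tends to $p+1/2$, whereas $\liminf\sup_t\E W_t\ge1$. So it fails for $p<1/2$ and small $\varepsilon$.
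\end{remark}

\subsection{The role of the assumptions}

\begin{proposition}[Three examples]\label{prop:examples}
\leavevmode
\begin{enumerate}
\item There is a quasi-renewal process for which \eqref{cond:RD} fails for every law $G$ on $(0,\infty)$.
\item There is a process satisfying \eqref{cond:H} for which $\sup_t\E W_t$ is strictly larger than for the i.i.d.\ process with law $\Phi$.
\item If $\zeta$ is unbounded, the inequalities $\xi_i\le\zeta_i$ alone, with $\zeta_i$ i.i.d.\ copies of $\zeta$, imply no finite bound on $\sup_t\E W_t$ depending only on $\Phi$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), let $\theta,\zeta_1,\zeta_2,\ldots$ be independent standard exponential variables and put $\theta_i:=\theta$ for all $i$. Given $\theta$, the $\xi_i$ are positive and i.i.d., so $S_n\to\infty$. The assumptions of \cite{KZ} hold with $Q(ds)=2\,ds$. Since $S_n\le n\theta$,
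\[
\sum_{n\ge1}\Pp\{S_n\le1\}\ge\sum_{n\ge1}\bigl(1-e^{-1/n}\bigr)=\infty,
\]
whereas $U_G([0,1])<\infty$ for every $G$.

For (2), let $\zeta$ be uniform on $\{2,3,10\}$. Let $v(t)$ be the value of $\E W_t$ for the i.i.d.\ process, and set $v(t):=-t$ for $t<0$. Then
\[
v(t)=\tfrac13\bigl(v(t-2)+v(t-3)+v(t-10)\bigr),\qquad t\ge0.
\]
The values $v(0),\dots,v(4)$ are $5,\,4,\,14/3,\,16/3,\,44/9$. For integer $t\ge5$ all arguments on the right are at least $-5$, so $v(t)\le16/3$ by induction. As $v$ decreases on each $[n,n+1)$, we get $\sup_{t\ge0}v(t)=16/3$. Now use Lemma~\ref{lem:relations}(1) with i.i.d.\ $\zeta_i$, taking $\theta_{n+1}=1$ if $S_n=2$ and $\theta_{n+1}=\infty$ otherwise. Unless $\xi_1=10$, an uninterrupted period starts at time $3$. Hence $\E W_3=\frac13\cdot7+\frac23\cdot5=17/3$.

For (3), fix $K>1$ and $\varepsilon\in(0,1)$. Put $\xi_i:=\zeta_i$ if $\zeta_i>K$, and $\xi_i:=\varepsilon\zeta_i$ otherwise. As $\varepsilon\downarrow0$, the starting epoch of the first period longer than $K$ tends to $0$ almost surely. So $\liminf\E W_1\ge K-1$, and $K$ is arbitrary.
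\end{proof}

\subsection{Markov-modulated and Pareto benchmarks}

In the Markov-modulated benchmark of \cite{KZ}, given the modulating chain, the $\xi_i$ are independent and exponential with rates in $[\underline\lambda,\overline\lambda]$. The bound obtained there is $2/\phi+\overline\lambda/\phi^2$, with $0<\phi<\underline\lambda$, and it is conditional on \eqref{cond:RD}. Condition \eqref{cond:H} holds with $\zeta\sim\mathrm{Exp}(\underline\lambda)$, so \eqref{eq:mom} gives $\E W_t\le2/\underline\lambda$ unconditionally. A universal constant need not be best for a particular law: here the memoryless property gives $1/\underline\lambda$ directly.

For the Pareto tail $\oPhi(x)=(1+x/b)^{-\alpha}$ with $b>0$ and $\alpha>1$,
\[
e_\zeta(u)=\frac{b+u}{\alpha-1},\qquad q(x)=\Bigl(1+\frac{\alpha x}{b}\Bigr)\Bigl(1+\frac xb\Bigr)^{-\alpha}.
\]
If $\alpha>2$, every renewal-type process satisfying \eqref{cond:M} has $\E W_t\le2b/(\alpha-2)$. The value found in \cite{KZ} for the i.i.d.\ process is $3b/(\alpha-2)$. If $1<\alpha\le2$, Theorem~\ref{thm:KZ} does not apply, but under \eqref{cond:H} inequality \eqref{eq:tail} still bounds both tails by $\kappa q(x)=O(x^{1-\alpha})$, uniformly in $t$.

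\section{Conclusion}

Under the comparison \eqref{cond:M}, dependence and heterogeneity of the inter-renewal times do not increase the constant in Lorden's inequality, and the optimal constant is $1$ for every moment of order $\ell\ge1$. Under \eqref{cond:H}, the same is true of the age, and the tails obey the sharp bound \eqref{eq:tail}. All of this applies to quasi-renewal processes, for which Condition~\eqref{cond:RD} can be dropped.

For a fixed $\ell\in(0,1)$ we have not determined the best constant in \eqref{eq:small}; we have shown that it is at most $\kappa$ and tends to $\kappa$ as $\ell\downarrow0$. We have also not decided whether parts (2)--(4) of Theorem~\ref{thm:main} hold under \eqref{cond:M} alone.

\appendix

\section{Comparative table}\label{app:table}

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.3cm}|p{5cm}|p{6cm}|}
\hline
 & \textbf{Theorem~\ref{thm:KZ}, from \cite{KZ}} & \textbf{Theorem~\ref{thm:main}}\\
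\hline
Structure & \eqref{eq:min}, upper intensity $Q$, \eqref{cond:RD} & \eqref{cond:M} or \eqref{cond:H}; both follow from \eqref{eq:min}\\
\hline
Moment hypothesis & $\E\zeta^k<\infty$ for some $k\ge2$ & $\E\zeta<\infty$\\
\hline
$\E W_t$ & $C_{\rm GL}$, equal to $\frac32\E\zeta^2/\E\zeta$ if $G=\Phi$ & $\E\zeta^2/\E\zeta$ under \eqref{cond:M}; optimal constant\\
\hline
$\E W_t^\ell$, $\ell\ge1$ & \eqref{eq:KZmom} & \eqref{eq:mom} under \eqref{cond:M}; also \eqref{eq:KZmom} under \eqref{cond:H}\\
\hline
$\Pp\{W_t>x\}$ & \eqref{eq:KZtail} & \eqref{eq:tail} and \eqref{eq:KZtail} under \eqref{cond:H}\\
\hline
Age $B_t$ & Not covered & Same bounds as $W_t$ under \eqref{cond:H}\\
\hline
\end{tabular}
\end{center}

\end{document}
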